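\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Rbar}{\overline{\mathbb{R}}}
\newcommand{\Laws}{\mathcal{D}(\Rbar)}
\newcommand{\law}{\mathcal{L}}
\newcommand{\push}[1]{(S_{#1})_{\#}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\fwd}[1]{\mathfrak{G}(#1)}
\newcommand{\bwd}[1]{\mathfrak{R}(#1)}
\newcommand{\pmax}{\mathsf{max}}
\newcommand{\pmin}{\mathsf{min}}
\newcommand{\Smax}{S_{\pmax}}
\newcommand{\Smin}{S_{\pmin}}
\newcommand{\Amax}{A_{\pmax}}
\newcommand{\Amin}{A_{\pmin}}
\newcommand{\Za}{\mathcal{Z}_{\mathsf{a}}}
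\newcommand{\Ze}{\mathcal{Z}_{\mathsf{e}}}
\newcommand{\Zmax}{\mathcal{Z}_{\pmax}}
\newcommand{\Zmin}{\mathcal{Z}_{\pmin}}
\newcommand{\Unc}{\mathcal{P}}
\newcommand{\Tot}{\mathsf{Tot}}
\newcommand{\Disc}{\mathsf{Disc}}
\newcommand{\LimAvg}{\mathsf{LimAvg}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\conv}{\mathrm{conv}}

\title{Robust POMDPs and Partially Observable Games:\\
A Short Proof of the Law-Preserving Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a robust partially observable Markov decision process (RPOMDP), an
adversary picks the transition probabilities from given uncertainty sets.
Latha, Reji, \v{Z}ikeli\'c and Krishna proved that $(s,a)$-rectangular
polytopic RPOMDPs and alternating-control partially observable stochastic
games are equivalent under logspace reductions, for four reward objectives
and every law-invariant risk measure. Their proof transports strategies and
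probability measures along each of the two reductions separately. We prove the
same theorem, for the same reductions, from one conditional probability. It
shows that the environment of an RPOMDP may as well draw a vertex of its
polytope at random. Once it does, each reduction only renames outcomes and
inserts moves with a single possible outcome, so nothing remains to be
transported.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A partially observable Markov decision process describes an agent who controls
a random system without seeing its state. When the transition probabilities
are known only approximately, one lets an adversarial environment choose them
from uncertainty sets. This gives robust MDPs~\cite{Iyengar2005} and robust
POMDPs (RPOMDPs)~\cite{Bovy2024}. Since these models have two opposing
decision makers, it is natural to compare them with partially observable
stochastic games (POSGs).

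Latha, Reji, \v{Z}ikeli\'c and Krishna~\cite{Source} carry out this comparison
for finite-horizon, total, long-run average and discounted rewards. They give
a forward construction, from RPOMDPs to games, and a backward construction,
from games to RPOMDPs. Their \emph{umbrella theorem} says that both are
computable in logarithmic space and preserve the value under every
law-invariant risk measure, up to an explicit rescaling.

The proof in~\cite[Appendix~B]{Source} consists of two simulation arguments.
Each defines a map between the plays of two models, translates the adversary's
strategies back and forth, compares cylinder probabilities by induction, and
pushes the resulting measure forward. We observe that both arguments overcome
the same obstacle: an environment \emph{selects a point} of a polytope,
whereas a player \emph{draws an action}. This obstacle concerns the RPOMDP
alone, and it can be removed before any game is mentioned.

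The theorem and the two constructions are those of~\cite{Source}. What we
contribute is the following proof.
\begin{enumerate}
\item \emph{One probabilistic step.} In any RPOMDP, letting the environment
draw a vertex leaves the achievable distributions of plays unchanged
(Lemma~\ref{lem:vertex}).
\item \emph{Both directions by substitution.} When RPOMDPs are run in this
way, a model and its image under either construction have the same strategies
and make the same random draws (Lemmas~\ref{lem:fwd} and~\ref{lem:bwd}).
Neither direction needs an induction, an inverse strategy translation, or any
further computation of probabilities.
\end{enumerate}

\section{Preliminaries}
\label{sec:prelim}

Let $\Delta(Y)$ be the set of probability distributions on a finite set $Y$.
We write $y\sim p$ to say that $y$ has distribution $p$ conditionally on all
earlier draws. An infinite sequence of such draws has a unique joint
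distribution~\cite{Puterman1994}, and this is how the semantics of both models
is defined. A draw is \emph{forced} if, whatever the strategies, the earlier
draws leave it only one possible outcome. Observation functions have finite
ranges and are applied to words letter by letter.

\subsection{Robust POMDPs}

\paragraph{RPOMDPs.} An RPOMDP $\M$ has finite sets $S$ and $A$ of states and
actions, an initial state $s_0$, observation functions $\Za$ and $\Ze$ on $S$
for the agent and the environment, and rewards $r(s,a,s')\in\Q$. Each state
$s$ has a nonempty set $A(s)\subseteq A$ of \emph{effective} actions. The
uncertainty set is $(s,a)$-rectangular and polytopic:
\[
\Unc=\prod_{s\in S,\ a\in A(s)}\Unc(s,a),\qquad
\Unc(s,a)=\conv(V_{s,a})\subseteq\Delta(S),
\]
where the finite vertex sets $V_{s,a}$ are listed in the input.

\paragraph{Semantics.} An agent strategy $\sigma$ maps words of agent
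observations to $\Delta(A)$. An environment strategy $\pi$ maps words of
environment observations to $\Unc$. With the histories
$h_n=\Za(s_0\cdots s_n)$ and $g_n=\Ze(s_0\cdots s_n)$, step $n$ consists of
the draws
\begin{equation}
\label{eq:rpomdp}
a_n\sim\sigma(h_n),\qquad s_{n+1}\sim\pi(g_n)(s_n,a_n),
\end{equation}
and pays $r_n=r(s_n,a_n,s_{n+1})$. The \emph{play} is $s_0a_0s_1a_1\cdots$.
One may also pass the current action to $\pi$ as a second argument. By
rectangularity this adds nothing, since only the entries $\pi(g,a)(s,a)$ would
be used.

\subsection{Partially Observable Stochastic Games}

\paragraph{POSGs.} An \emph{alternating-control POSG} (ac-POSG) $\G$ has
disjoint finite state sets $\Smax$ and $\Smin$, an initial state
$s_0\in\Smax$, finite action sets $\Amax$ and $\Amin$, observation functions
$\Zmax$ and $\Zmin$ on all states, and rational rewards $r$ on transitions.
Each state $x$ has a nonempty set $A(x)$ of effective actions of its owner.
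For $a\in A(x)$, the transition $\delta(x,a)$ is a distribution on the states
of the other player.

\paragraph{Semantics.} A $\pmax$-strategy $\sigma$ maps words of
$\pmax$-observations to $\Delta(\Amax)$. As in~\cite{Source}, a
$\pmin$-strategy $\pi$ maps words of $\pmin$-observations to
\emph{prescriptions}, that is, to elements of $\prod_{t\in\Smin}\Delta(A(t))$.
With the histories $H_i=\Zmax(s_0t_0\cdots t_{i-1}s_i)$ and
$G_i=\Zmin(s_0t_0\cdots s_it_i)$, round $i$ consists of the draws
\begin{equation}
\label{eq:game}
a_i\sim\sigma(H_i),\qquad t_i\sim\delta(s_i,a_i),\qquad
b_i\sim\pi(G_i)(t_i),\qquad s_{i+1}\sim\delta(t_i,b_i),
\end{equation}
and pays $r_{2i}=r(s_i,a_i,t_i)$ followed by $r_{2i+1}=r(t_i,b_i,s_{i+1})$.

\begin{remark}[Conventions on strategies]
\label{rem:conv}
As in the proofs of~\cite{Source}, strategies play only effective actions, and
their values at words where they are never consulted are disregarded. For the
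agent and for $\pmax$, we require the set of effective actions to be
determined by the current observation. This holds in particular if all actions
are effective everywhere, and both constructions below preserve it.
Appendix~\ref{app:total} shows that their outputs can be made to have all
actions effective everywhere, with no change of value.
\end{remark}

\subsection{Reward Objectives}

A \emph{reward objective} $X$ is one of the following functions of the reward
sequence $(r_n)_{n\ge0}$:
\[
\Tot_N=\sum_{n<N}r_n,\quad
\Tot=\sum_{n\ge0}r_n,\quad
\LimAvg=\liminf_{m\to\infty}\frac1m\sum_{n<m}r_n,\quad
\Disc_\gamma=\sum_{n\ge0}\gamma^nr_n .
\]
Here $N$ is a natural number, $\gamma\in(0,1)$ is rational, and $\Tot$ is used
only with nonnegative rewards.

\section{Law-Invariant Risk Measures}
\label{sec:lawinv}

Let $\Laws$ be the set of \emph{laws}, meaning Borel probability measures on
$\Rbar=[-\infty,+\infty]$. We write $\law^{\sigma,\pi}_X$ for the law of $X$
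under the profile $(\sigma,\pi)$. For $c>0$, the map $\push{c}$ sends the law
of a random variable $Y$ to the law of $cY$.

\begin{definition}[Law-invariant risk measure]
A \emph{law-invariant risk measure} is an arbitrary function
$\Psi\colon\Laws\to\Rbar$. In either kind of model, the \emph{value} is
\[
\Val(\Psi,X)=\sup_\sigma\,\inf_\pi\,\Psi(\law^{\sigma,\pi}_X).
\]
\end{definition}

The motivating examples are expectation, mean-variance, conditional
value-at-risk and entropic risk. We use no property of $\Psi$.

\paragraph{Threshold problems.} Given a model and a rational $q$, the
\emph{threshold problem} for $\Psi$ and $X$ asks whether $\Val(\Psi,X)\ge q$.
The \emph{strict} version asks whether $\Val(\Psi,X)>q$. Models are given by
explicit tables, with rational numbers in binary.

\section{Equivalence of RPOMDPs and POSGs}
\label{sec:equiv}

We first change the way an RPOMDP is run. We then write out the draws of each
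construction and compare them with those of the original model.

\subsection{Drawing a vertex}

A \emph{vertex strategy} $\lambda$ in an RPOMDP maps words of environment
observations to $\prod_{s,a}\Delta(V_{s,a})$. Under $(\sigma,\lambda)$, we
replace~\eqref{eq:rpomdp} by
\begin{equation}
\label{eq:vertex}
a_n\sim\sigma(h_n),\qquad v_n\sim\lambda(g_n)(s_n,a_n),\qquad s_{n+1}\sim v_n .
\end{equation}
Plays, histories and rewards are defined as before, so they do not mention
the $v_n$.

\begin{lemma}[Vertex strategies suffice]
\label{lem:vertex}
Against every agent strategy $\sigma$, vertex strategies and environment
strategies induce the same set of distributions of the play.
\end{lemma}

\begin{proof}
Put $\bar\lambda(g)(s,a)=\sum_{v\in V_{s,a}}\lambda(g)(s,a)(v)\cdot v$. Since
$\Unc=\prod_{s,a}\conv(V_{s,a})$, the functions $\bar\lambda$ are exactly the
environment strategies. Under~\eqref{eq:vertex}, given all draws before step
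$n$, the event $(a_n,s_{n+1})=(a,s')$ has probability
\[
\sigma(h_n)(a)\sum_{v\in V_{s_n,a}}\lambda(g_n)(s_n,a)(v)\,v(s')
=\sigma(h_n)(a)\cdot\bar\lambda(g_n)(s_n,a)(s').
\]
This does not involve $v_0,\dots,v_{n-1}$, so it is also the probability given
$s_0a_0\cdots s_n$ alone. Thus the play obeys~\eqref{eq:rpomdp} with
$\pi=\bar\lambda$.
\end{proof}

\subsection{From RPOMDPs to ac-POSGs}

The forward construction assigns the first draw of~\eqref{eq:vertex} to
$\pmax$ and the second to $\pmin$.

\begin{definition}[Forward construction~\cite{Source}]
\label{def:fwd}
For an RPOMDP $\M$, the ac-POSG $\fwd{\M}$ is as follows.
\begin{itemize}
\item \emph{States and actions.} Player $\pmax$ owns the states $s\in S$, with
effective actions $A(s)$. Player $\pmin$ owns the pairs $(s,a)$ with
$a\in A(s)$, with effective actions $V_{s,a}$. The game starts in $s_0$.
\item \emph{Transitions.} Action $a$ leads from $s$ to $(s,a)$ with
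probability $1$, and $\delta((s,a),v)=v$.
\item \emph{Observations.} At both $s$ and $(s,a)$, player $\pmax$ observes
$\Za(s)$ and player $\pmin$ observes $\Ze(s)$.
\item \emph{Rewards.} Transitions of $\pmax$ pay $0$. A transition from
$(s,a)$ to $s'$ pays $r(s,a,s')$.
\end{itemize}
\end{definition}

\begin{lemma}[Forward law preservation]
\label{lem:fwd}
The agent strategies of $\M$ can be identified with the $\pmax$-strategies of
$\fwd{\M}$ so that the following holds. Against each of them, the achievable
distributions of the reward sequence in $\fwd{\M}$ are exactly the achievable
distributions of $(0,r_0,0,r_1,\dots)$ in $\M$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:vertex}, we may run $\M$ by~\eqref{eq:vertex}. Substituting
Definition~\ref{def:fwd} into~\eqref{eq:game} gives
\[
a_i\sim\sigma(H_i),\qquad t_i=(s_i,a_i)\ \text{(forced)},\qquad
v_i\sim\pi(G_i)(s_i,a_i),\qquad s_{i+1}\sim v_i .
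\]
Here $G_i$ is $g_i$ with every letter doubled, and $H_i$ is $h_i$ with every
letter but the last doubled. These are injective recodings, so functions of
$H_i$ and of $G_i$ are the same as functions of $h_i$ and of $g_i$,
respectively. Moreover, a prescription is an element of
$\prod_{s,a}\Delta(V_{s,a})$. Hence $\pmax$-strategies are agent strategies,
$\pmin$-strategies are vertex strategies, and without the forced draw the
display is~\eqref{eq:vertex}. The round pays $0$ and then
$r(s_i,a_i,s_{i+1})$.
\end{proof}

\subsection{From ac-POSGs to RPOMDPs}

The backward construction turns each action of $\pmin$ into a vertex. The
reward of an RPOMDP cannot depend on that vertex, so the action is also stored
in the next state as an unobserved tag.

\begin{definition}[Backward construction~\cite{Source}]
\label{def:bwd}
For an ac-POSG $\G$ and a new symbol $\top$, the RPOMDP $\bwd{\G}$ is as
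follows.
\begin{itemize}
\item \emph{States and actions.} The \emph{tagged states} $(s,\tau)$ are the
initial state $(s_0,\top)$ and the elements of $\Smax\times\Amin$. Their
effective actions are $A(s)$. For each $t\in\Smin$ there is also a state
$d_t$, whose only effective action is $\top$.
\item \emph{Uncertainty.} The only point of $\Unc((s,\tau),a)$ is the
distribution of $d_t$ for $t\sim\delta(s,a)$. The polytope $\Unc(d_t,\top)$
has one vertex for each $b\in A(t)$, namely the distribution of $(s',b)$ for
$s'\sim\delta(t,b)$. These distributions have disjoint supports, so they are
indeed distinct vertices of their convex hull.
\item \emph{Observations.} The agent observes $(\Zmax(s),0)$ at $(s,\tau)$ and
$(\Zmax(t),1)$ at $d_t$. The environment observes $\Zmin(s)$ and $\Zmin(t)$,
respectively.
\item \emph{Rewards.} The transition from $(s,\tau)$ to $d_t$ under $a$ pays
$r(s,a,t)$. For $b\in A(t)$, the transition from $d_t$ to $(s',b)$ pays
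$r(t,b,s')$. The remaining rewards are $0$.
\end{itemize}
\end{definition}

\begin{lemma}[Backward law preservation]
\label{lem:bwd}
The $\pmax$-strategies of $\G$ can be identified with the agent strategies of
$\bwd{\G}$ so that, against each of them, the achievable distributions of the
reward sequence are the same in both models.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:vertex}, we may run $\bwd{\G}$ by~\eqref{eq:vertex}. Name
each vertex of $\Unc(d_t,\top)$ by its action $b$. Substituting
Definition~\ref{def:bwd} into~\eqref{eq:vertex}, the two steps from a tagged
state $(s_i,\tau)$ are
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{l|lll}
\text{step}&\text{action}&\text{vertex}&\text{next state}\\\hline
2i & a_i\sim\sigma(h_{2i}) & \text{forced}
   & d_{t_i},\text{ where }t_i\sim\delta(s_i,a_i)\\
2i+1 & \text{forced} & b_i\sim\lambda(g_{2i+1})(d_{t_i},\top)
   & (s_{i+1},b_i),\text{ where }s_{i+1}\sim\delta(t_i,b_i).
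\end{array}
\]
Here $g_{2i+1}=G_i$, and $h_{2i}$ is $H_i$ with the bits $0,1,0,\dots,0$
attached, which is again an injective recoding. Moreover,
$(\lambda(g)(d_t,\top))_{t\in\Smin}$ is an arbitrary prescription. Hence agent
strategies are $\pmax$-strategies, vertex strategies are $\pmin$-strategies,
and without the two forced draws the display is~\eqref{eq:game}. The two steps
pay $r(s_i,a_i,t_i)$ and $r(t_i,b_i,s_{i+1})$, as round $i$ of $\G$ does.
\end{proof}

\subsection{The umbrella theorem}

To an objective $X$ we attach an objective $X^\G$ and a constant $c$ by the
following table from~\cite{Source}. The last column is specified by a rational
$\beta\in(0,1)$.
\[
\begin{array}{l|cccc}
X    & \Tot_N    & \Tot & \LimAvg & \Disc_{\beta^2}\\\hline
X^\G & \Tot_{2N} & \Tot & \LimAvg & \Disc_\beta\\
c    & 1         & 1    & 1/2     & \beta
\end{array}
\]

\begin{theorem}[{Umbrella theorem, \cite[Theorem~1]{Source}}]
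\label{thm:umbrella}
Let $\Psi\colon\Laws\to\Rbar$ be any law-invariant risk measure.
\begin{enumerate}
\item[(a)] $\Val_{\fwd{\M}}(\Psi,X^\G)=\Val_\M(\Psi\circ\push{c},X)$ for every
RPOMDP $\M$ and every column of the table.
\item[(b)] $\Val_{\bwd{\G}}(\Psi,X)=\Val_\G(\Psi,X)$ for every ac-POSG $\G$
and every reward objective $X$.
\item[(c)] The maps $\M\mapsto\fwd{\M}$ and $\G\mapsto\bwd{\G}$ are logspace
computable.
\end{enumerate}
Hence, for both the strict and the non-strict threshold problem, there are
logspace reductions that keep the threshold: from $(\Psi,X)$ on ac-POSGs to
$(\Psi,X)$ on RPOMDPs, and, for $X$ in the table, from $(\Psi,X)$ on RPOMDPs
to $(\Psi\circ\push{1/c},X^\G)$ on ac-POSGs.
\end{theorem}

\begin{proof}
(a) Let $r=(r_0,r_1,\dots)$ be a reward sequence of $\M$ and let
$r'=(0,r_0,0,r_1,\dots)$. We claim that $X^\G(r')=c\,X(r)$. This is immediate
for the two totals, and for discounting it reads
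$\sum_i\beta^{2i+1}r_i=\beta\sum_i(\beta^2)^ir_i$. For the average, let
$n\ge2$ and $m=\lfloor n/2\rfloor$. Then
\[
\frac1n\sum_{j<n}r'_j=\frac mn\cdot\frac1m\sum_{i<m}r_i .
\]
As $n$ grows, $m/n\to1/2$, the second factor stays bounded, and $m$ takes each
positive integer value twice. So the lower limit is halved, and the claim
holds.

By Lemma~\ref{lem:fwd}, the laws of $X^\G$ achievable against $\sigma$ in
$\fwd{\M}$ are therefore exactly the laws $\push{c}\law^{\sigma,\pi}_X$, where
$\pi$ ranges over the environment strategies of $\M$. Now take the infimum of
$\Psi$ over this set, and then the supremum over $\sigma$.

(b) By Lemma~\ref{lem:bwd}, the same laws of $X$ are achievable against
$\sigma$ in $\G$ and in $\bwd{\G}$. Take the infimum and the supremum as
in~(a).

(c) Name each input vertex by its position in the input. In
Definitions~\ref{def:fwd} and~\ref{def:bwd}, every output table is indexed by
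tuples of bounded length whose components are constants or input states,
actions, observations or vertices. Every entry is a constant or a copy of an
input entry, possibly with a bit attached, and the applicable case is found by
comparing and looking up indices. A constant number of pointers into the input
thus suffices to print the output.

The first reduction is given by (b) and (c). For the second, apply (a) to
$\Psi\circ\push{1/c}$. Since $\push{1/c}\circ\push{c}$ is the identity, this
gives $\Val_{\fwd{\M}}(\Psi\circ\push{1/c},X^\G)=\Val_\M(\Psi,X)$.
\end{proof}

\section{Related Work}

Replacing a polytope of distributions by a random choice among its vertices is
an old idea. Sen, Viswanathan and Agha~\cite{Sen2006} use it for interval
Markov chains, and Castro and D'Argenio~\cite{Castro2025} reduce
perfect-information polytopal games to their vertices. Chatterjee et
al.~\cite{Chatterjee2024} give the forward construction for fully observable
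models, and derive the equality of expected values using positional
determinacy. Bovy et al.~\cite{Bovy2024} give RPOMDPs a game semantics in
which the adversary's actions are the points of the uncertainty set. Comparing
games by discarding inessential moves goes back at least to
Thompson~\cite{Thompson1952}.

Reductions in both directions under partial observation were given
in~\cite{Latha2026} for $\omega$-regular objectives, where the backward one
passes through an intermediate game. The closest work is~\cite{Source}. Our
average $\bar\lambda$ appears there twice, as the map $\Gamma$ of the forward
proof and as the map $\Omega$ of the backward proof, and the sum in
Lemma~\ref{lem:vertex} appears in the induction steps. The difference is that
we average once, inside the RPOMDP. This replaces the two cylinder inductions,
the transport of measures along two maps between plays, and the construction
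and verification of an inverse of $\Omega$. The final steps in the proof of
Theorem~\ref{thm:umbrella}, namely the rescaling of the objectives, the
passage to values and the space bound, follow~\cite{Source}.

\section{Conclusion}

The umbrella theorem rests on a single probabilistic fact: a randomly drawn
vertex can be averaged out, because later draws depend on it only through the
next state. With the vertex drawn explicitly, the forward construction adds
one forced draw per step and the backward construction adds two per round. The
complexity bounds that~\cite{Source} transfers between the two models can
therefore be transferred by this argument. We have not addressed the open
problems listed there.

\begin{thebibliography}{9}

\bibitem{Bovy2024}
E.~M. Bovy, M.~Suilen, S.~Junges, and N.~Jansen.
Imprecise probabilities meet partial observability: Game semantics for robust
POMDPs. In \emph{IJCAI}, 2024. arXiv:2405.04941.

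\bibitem{Castro2025}
P.~F. Castro and P.~R. D'Argenio.
Polytopal stochastic games. arXiv:2502.16208, 2025.

\bibitem{Chatterjee2024}
K.~Chatterjee, E.~K. Goharshady, M.~Karrabi, P.~Novotn\'y, and
{\DJ}.~\v{Z}ikeli\'c.
Solving long-run average reward robust MDPs via stochastic games.
In \emph{IJCAI}, 2024. arXiv:2312.13912.

\bibitem{Iyengar2005}
G.~N. Iyengar.
Robust dynamic programming.
\emph{Mathematics of Operations Research}, 30(2):257--280, 2005.

\bibitem{Latha2026}
D.~Latha, D.~Reji, S.~Akshay, {\DJ}.~\v{Z}ikeli\'c, and S.~Krishna.
Solving robust POMDPs with omega-regular objectives via partially observable
stochastic games. arXiv:2608.24986, 2026.

\bibitem{Source}
D.~Latha, D.~Reji, {\DJ}.~\v{Z}ikeli\'c, and S.~Krishna.
Reward objectives for robust (PO)MDPs: A law-preserving equivalence with
(partially observable) games. arXiv:2610.26568, 2026.

\bibitem{Puterman1994}
M.~L. Puterman.
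\emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}.
Wiley, 1994.

\bibitem{Sen2006}
K.~Sen, M.~Viswanathan, and G.~Agha.
Model-checking Markov chains in the presence of uncertainties.
In \emph{TACAS}, LNCS 3920, pages 394--410, 2006.

\bibitem{Thompson1952}
F.~B. Thompson.
Equivalence of games in extensive form.
Research Memorandum, RAND Corporation, 1952.

\end{thebibliography}

\appendix

\section{Enabling every action at every state}
\label{app:total}

The main text of~\cite{Source} formally sends each non-effective action to a
sink that is worst for its chooser, while the proofs there use only effective
actions. An arbitrary $\Psi$ need not single out a worst sink, which is why
Remark~\ref{rem:conv} follows the proofs. If every action must be enabled at
every state, the following completion can be applied after either
construction. It is not used in Section~\ref{sec:equiv}.

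\begin{proposition}
Fix an order on the actions of an RPOMDP or ac-POSG. At each state $x$, make
every non-effective action of its decision maker a \emph{copy} of the first
action in $A(x)$, with the same rewards and the same transition or uncertainty
polytope. This takes logarithmic space and preserves $\Val(\Psi,X)$ for all
$\Psi$ and $X$.
\end{proposition}

\begin{proof}
The completion only copies table entries. To \emph{merge} a strategy of the
agent, of $\pmax$ or of $\pmin$, move the probability of each copy to its
original. The result is a strategy of the original model: the agent and
$\pmax$ can tell $A(x)$ from their observation, and a prescription is given
state by state. Every original strategy arises in this way.

Under any profile, the conditional distribution of the next reward and state
depends only on the states visited so far, and these conditional distributions
determine the law of $X$. Merging does not change them as long as a copy and
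its original lead to the same successor distribution. In a game this is always
so, which proves the claim for games.

In an RPOMDP, let the agent strategy $\sigma^+$ merge to $\sigma$. The
environment can answer each copy as it answers the original. So every law
achievable against $\sigma$ in the original model is achievable against
$\sigma^+$, and the completion does not increase the value. It does not
decrease the value either, since a strategy that plays no copies faces the
same laws in both models.
\end{proof}

\end{document}
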